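# Convergence of Best Response in the Game of Marginal Utilities Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of marginal utilities of Sonin, Gaitsgori, and Malinovsky, players divide fixed resources among $n$ projects, and player $j$ receives
$$F^j(x)=\sum_{i=1}^n\frac{a_ix_i^j}{b_i+\sum_\ell x_i^\ell}.$$
The equilibrium is unique, but those authors found a best-response cycle and asked for a characterization of the regions of convergence. We show that, even for one fixed starting point, no polynomial-time characterization exists unless P = PSPACE. Take two players with resources $5$ and $1$, and let the second begin with everything in project 1. Given rational vectors $a,b$ in binary, it is PSPACE-hard to decide whether alternating exact best responses converge. This holds even when the equilibrium is fully active, and hence determined by one scalar equation. The difficulty is global: with two players, the equilibrium is locally attracting whenever the resource ratio is at most $3+2\sqrt2$, and this constant is sharp. We also construct games of description length $N^{O(1)}$ in which the set of projects used by the second player has eventual period at least $2^N$.

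## 1. Introduction and Motivation

If two investors take turns re-optimizing their portfolios against each other, can one tell from the market data whether they will ever settle down? We study this question in the model of Sonin, Gaitsgori, and Malinovsky [12], which has an unusually strong equilibrium theory. The game is strongly monotone, its equilibrium is unique, and the equilibrium supports are nested. When every player uses every project, the equilibrium is obtained from one scalar equation.

Best response behaves less well. Section 7 of [12] exhibits a two-cycle for two players with resources $70$ and $1$. It also reports rapid convergence for many other parameters, and poses the problem of describing where the dynamics converge, cycle, or do something more complicated. One might hope for a criterion as explicit as the equilibrium formulas.

**Main results.** Near the equilibrium, a simple sufficient condition exists. In every two-player game with resource ratio at most $3+2\sqrt2\approx5.83$, the equilibrium is locally attracting, and no larger constant works.

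Our principal result is that the global question is PSPACE-hard, already at ratio $5$. The resources and the starting allocation are fixed, so the input consists of the project parameters alone. In the hard instances, the equilibrium is fully active and locally attracting. Either the play converges, or the poorer player infinitely often abandons a project that receives more than 40% of her resource at equilibrium. The instances have an unbounded number of projects, and their parameters are exponentially small numbers with polynomially many bits.

The mechanism is as follows. An abandoned project with a very small ratio $b_i/a_i$ recovers after about $\log\log(a_i/b_i)$ rounds, so it serves as a timer. One large project recovers periodically, attracts too much from the richer player, and is abandoned again. Many small projects are timed to recover together with it. Each is abandoned on schedule unless the total size of those recovering exceeds a threshold encoded in its baseline. We show that such timers can run any space-bounded computation. If the computation accepts, the large project escapes from its cycle and the whole profile converges.

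**Related literature.** With zero baselines, the model is Friedman's lottery Blotto game [6]. For a single contest with linear costs in place of budgets, Puu [11] found the stability threshold $3+2\sqrt2$ for the cost ratio, and chaos at larger ratios; see also Wärneryd [13]. Our local result carries his threshold over to budgets, baselines, and any number of projects.

The work closest to our construction is that of Ghosh and Goldberg [8]. For a single contest, they identified the $\log\log$ recovery time and built cycles of overshooting and restarting. They tuned the restart level by running best response backward. We use these ideas to build the timers. Our contribution is to make the timers communicate through the budget constraints and to program them.

PSPACE-hardness of dynamic questions is known for congestion games [5] and for reaction functions given by circuits [9]. Replicator dynamics in matrix games are Turing complete [1]. Those reductions can choose the pattern of interaction freely. Here each project is described by two numbers, and projects interact only through the two players' marginal rates. We know of no earlier hardness result for best-response dynamics in a lottery contest or a lottery Blotto game.

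Recent hardness results for discrete Blotto games [3, 10] concern finding an equilibrium, which is easy in our instances. Discrete time is essential to our result. The game is socially concave, so continuous-time best response always converges by Ghosh [7, Theorem 4.1].

Section 2 states the main theorem, and Section 3 proves its local part. Section 4 programs a combinatorial machine, which Section 5 realizes by best response. Section 6 contains examples and Section 7 open problems. The analytic lemmas are proved in Appendix A.

## 2. Model and Main Result

There are two players with resources $r^1\ge r^2>0$, and $n$ projects with parameters $a_i,b_i>0$. We do not order the projects. Player $j$ chooses $x^j\in\mathbb R_+^n$ with $\sum_ix_i^j=r^j$. The load of project $i$ is $L_i=b_i+x_i^1+x_i^2$.

By [12, Proposition 3.2, Corollary 3.4, and Proposition 5.3], there is a unique Nash equilibrium $x^\ast$, and there are rates $0<c^1\le c^2$ such that, at equilibrium,
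$$x_i^{j,\ast}=L_i\,(1-c^j/p_i)_+,\qquad p_i:=a_i/L_i. \tag{2.1}$$
The equilibrium is *fully active* if all its entries are positive.

In one *round*, player 1 best responds to $x^2$, and then player 2 best responds to the new $x^1$. By strict concavity, this defines a continuous map $x^2\mapsto T(x^2)$, whose only fixed point is $x^{2,\ast}$. It is convenient to use the *densities*
$$\beta_i:=\frac{b_i}{a_i},\qquad u_i:=\frac{b_i+x_i^1}{a_i},\qquad v_i:=\frac{b_i+x_i^2}{a_i}.$$
By the Karush–Kuhn–Tucker conditions, a round is given by
$$u_i=\beta_i+\bigl(A\sqrt{v_i}-v_i\bigr)_+,\qquad v_i'=\beta_i+\bigl(B\sqrt{u_i}-u_i\bigr)_+ . \tag{2.2}$$
The *multipliers* $A,B>0$ are the unique numbers that exhaust the two resources. We say that project $i$ is *abandoned* when $x_i^2=0$.

**Theorem 2.1.** *Alternating best response in the two-player game has the following properties.*

(i) (Local threshold.) *If $r^1/r^2\le3+2\sqrt2$, then best response converges linearly from every start sufficiently close to $x^{2,\ast}$. For every larger ratio, there is a two-project game in which $x^{2,\ast}$ is repelling.*

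(ii) (Hardness.) *Fix $r=(5,1)$ and the start $x^2=(1,0,\ldots,0)$. Given $n$ and positive rational vectors $a,b$ in binary, it is PSPACE-hard to decide whether best response converges. This remains true under the promise that $x^\ast$ is fully active, that $x_2^{2,\ast}>0.4$, and that the play either converges or abandons project 2 infinitely often.*

(iii) (Long transients and periods.) *For every $N$, there are two games as in* (ii) *of description length $N^{O(1)}$. In the first, the play converges, but only after abandoning project 2 at least $2^N$ times. In the second, the support of $x^2$ is eventually periodic, with least period at least $2^N$.*

Part (i) is Proposition 3.1. Part (ii) follows from Propositions 4.2 and 5.4, and part (iii) is deduced from them in Section 6.

## 3. Local Structure: The Stability Threshold

The two linearized best responses involve projections that are orthogonal in the same inner product. This reduces local stability to a scalar inequality.

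**Proposition 3.1** (Local threshold). *Part* (i) *of Theorem 2.1 holds.*

*Proof.* Put $k:=c^2/c^1\ge1$ and $I:=\{i:p_i\ge c^2\}$. For $i\in I$, formula (2.1) gives $p_i\le c^1+c^2$ and $b_i+x_i^{1,\ast}=k(b_i+x_i^{2,\ast})$. Summing over $I$, we obtain
$$k\le\frac{r^1+\sum_{i\in I}b_i}{r^2+\sum_{i\in I}b_i}<3+2\sqrt2 .$$

Near the equilibrium, the support $I^j$ of player $j$'s reply lies between $\{i:p_i>c^j\}$ and $\{i:p_i\ge c^j\}$. In particular, $x^2$ is supported on $I$ after one round. Each pair $(I^1,I^2)$ gives a smooth formula for $T$ that fixes $x^{2,\ast}$. It suffices to show that the derivatives of all these formulas are contractions in one norm.

Divide the $i$th coordinate by $\sqrt{L_i}$, and put $\xi:=(\sqrt{L_i})_i$ and $P:=\operatorname{diag}(p_i)$. By (2.2), the derivative of player $j$'s reply is
$$\Pi_j\Bigl(\frac{P}{2c^j}-\mathrm{Id}\Bigr),$$
where $\Pi_j$ is the orthogonal projection onto the vectors supported on $I^j$ and orthogonal to $\xi$. Let $H$ be the corresponding subspace for $I$, and let $\Pi$ be its projection.

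If $k=1$, both derivatives have norm at most $1/2$ on $H$, and we are done. If $k>1$, then $I\subseteq I^1$. On vectors supported on $I$, the map $\Pi_1$ followed by restriction to $I$ equals $(1-\lambda)\mathrm{Id}+\lambda\Pi$, where $\lambda=\sum_IL_i/\sum_{I^1}L_i\le1$. The derivative of a round on $H$ is therefore
$$\Pi_2\Bigl[(1-\lambda)\,\Pi g(P)|_H+\lambda\, g(\Pi P|_H)\Bigr],\qquad g(p):=\Bigl(\frac p{2c^1}-1\Bigr)\Bigl(\frac p{2c^2}-1\Bigr).$$
Both $\Pi g(P)|_H$ and $g(\Pi P|_H)$ are symmetric, with norm at most the maximum of $|g|$ on $[c^2,c^1+c^2]$. On this interval, $g$ decreases from $(2-k)/4\le1/4$ to $-(k-1)^2/(4k)>-1$. This proves the contraction.

For sharpness, take two identical projects and let their baseline tend to zero. Then $k\to r^1/r^2$ and $p_i/(c^1+c^2)\to1$. The derivative $g(p_i)$ is eventually below $-1$ whenever $r^1/r^2>3+2\sqrt2$. ∎

## 4. Token Machines

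We now isolate the discrete system that the game will imitate.

**Definition 4.1** (Token machine). A token machine consists of finitely many tokens and an *alarm level* $\theta_0$. Token $i$ has an integer *weight* $w_i\ge1$, an integer *period* $\rho_i\ge2$, and a *threshold* $\theta_i$. The thresholds and the alarm level belong to $\{\frac12,\frac32,\ldots\}$.

The machine runs in steps $s=1,2,\ldots$, and token $i$ is first *due* at step $\rho_i$. A token is *present* at step $s$ if it is due at $s$ or slipped at $s-1$. Let $\Lambda_s$ be the total weight present.

- If $\Lambda_s>\theta_0$, the machine halts.
- Otherwise, a due token *slips* if $\Lambda_s>\theta_i$. It is next due at $s+\rho_i+1$ if it slips, and at $s+\rho_i$ if it does not.

The *size* of the machine is the maximum of the total weight, the thresholds, and the alarm level.

We reduce from the following standard PSPACE-complete problem [2, Chapter 4]. Given $N$ in unary and a deterministic Turing machine confined to $N$ binary cells, decide whether it accepts from the all-zero tape. We let a machine that does not accept run forever.

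The bit length of a baseline in Section 5 will be exponential in the period of its token. It is therefore essential to keep the periods bounded.

**Proposition 4.2** (Bounded periods suffice). *There is an absolute constant $\bar\rho$ with the following property. Each instance of the above problem can be converted in polynomial time into a token machine of polynomial size, with periods at most $\bar\rho$, that halts if and only if the Turing machine accepts.*

*Proof.* **Step 1: An intermediate device.** Consider families $F=1,\ldots,f$ of tokens, each token carrying a half-integer *label* $\vartheta$. Choose distinct primes $\rho_F\ge7$. Family $F$ lives on a ring of bins $0,\ldots,\rho_F-2$ and starts in bin 0. To *advance* is to move to the next bin of the ring.

An *instruction* has a type $G\in\{0,\ldots,f+1\}$ and selects one bin in each ring. Let $\lambda$ be the total number of selected tokens. The selected tokens of the families $F<G$ advance. Those of family $G$ advance exactly when $\vartheta<\lambda$. All other tokens stay. A *program* is a finite list of instructions, run in repeated passes. After each pass, the device stops if some bin 0 is occupied.

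We keep each family divided into at most four *piles*, possibly empty, in distinct bins. The positions of the piles never depend on their contents. An instruction of type $f+1$ can advance any single pile, by selecting unused bins in the other rings. Hence we can merge a pile into the next one. We can also move the piles to any positions in the same cyclic order: pack them together, rotate the pack, and spread them out.

We also have a *split* operation. Choose a pile of family $G$ and at most one pile from each other family, with total size $\lambda$. Arrange a free bin ahead of each chosen pile, and execute an instruction of type $G$. The chosen tokens of $G$ with $\vartheta<\lambda$ form a new pile directly ahead of the old one. All other piles remain intact.

**Step 2: The program.** Numbers are stored as pile sizes. Let $g:\{0,\ldots,H\}\to\mathbb Z_{\ge0}$ be nondecreasing. Take a fresh family of $g(H)$ tokens in one pile, the $k$th having label
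$$g(H)+\min\{q:g(q)\ge k\}-\tfrac12 .$$
Splitting it against other piles of total size $q$ produces piles of sizes $g(q)$ and $g(H)-g(q)$.

For an arbitrary $g:\{0,\ldots,H\}\to\{0,\ldots,H\}$, we can thus produce piles of sizes $g(q)+Hq$ and $H^2-Hq$. Applying $z\mapsto(z-H^2)_+$ to their sum gives $g(q)$. Several arguments can be packed into one sum by first multiplying them by powers of $H+1$. Consequently, any function with polynomially bounded values of a bounded number of pile sizes can be evaluated with a bounded number of fresh families and instructions. The function affects only the numbers of tokens and their labels.

One family stores the control state and head position, encoded as a single number that is initially 0. It is overwritten by merging its two piles and evaluating the identity function.

The tape is a family of $N$ tokens, the $k$th having label $N+k-\frac12$. Token $k$ lies in pile $P_e$ when cell $k$ contains $e\in\{0,1\}$. Given a stored number $j\le N$, compute piles of sizes $N+j-|P_0|$ and $N+j-|P_1|$, and split $P_0$ and $P_1$ against them. In both splits $\lambda=N+j$, so exactly the tokens $k\le j$ advance. Merge each advanced pile into the next pile. This operation, $\mathrm{Flip}(j)$, complements cells $1,\ldots,j$.

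One pass simulates one move of the Turing machine, with the head at $h$:

1. In each ring, merge the contents of bin 0 into the pile that should initially hold the whole family. This has no effect after the first pass.
2. Copy $|P_1|$, and apply $\mathrm{Flip}(h-1)$ and $\mathrm{Flip}(h)$. The change in $|P_1|$ reveals the scanned bit.
3. Write the new bit by applying $\mathrm{Flip}(j)$ and $\mathrm{Flip}(h)$ for the appropriate $j\in\{h-1,h\}$. Update the control state and head position.
4. Compute a pile of size 1 if the new state is accepting, and of size 0 otherwise. Move it to bin 0.
5. Merge each of the other scratch families into one pile. Return all piles, except the one from item 4, to fixed positions outside bin 0, with the pile named in item 1 first in each ring.

The numbers of families and instructions are absolute constants. The device stops exactly when the Turing machine accepts.

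**Step 3: Realization by a token machine.** Let $Q$ be a sufficiently large constant multiple of $\prod_F\rho_F$. By the Chinese remainder theorem, we can assign increasing numbers $k\in[1,Q-2]$ to the instructions so that instruction $k$ selects the bins $k\bmod\rho_F$. Let $G(k)$ be its type, with $G(k):=0$ for unassigned numbers.

Let $M$ be a polynomially bounded integer that exceeds the number of family tokens and every $|\vartheta|$. Put
$$Z:=3M(f+2),\qquad Z':=10QZ,\qquad Q':=2Q^2+1,\qquad\theta_0:=2Z'-\tfrac12 .$$
Define clock weights $w_0:=2Z$, $w_k:=4Z+3MG(k)$ for $1\le k\le Q-2$, and $w_{Q-1}:=Z'$. Let $U_k:=w_k+\cdots+w_{Q-1}$. The tokens are as follows.

| Token | Period | Weight | Threshold |
|---|---|---|---|
| family $F$, label $\vartheta$ | $\rho_F$ | $1$ | $5Z+3MF+\vartheta$ |
| clock $k$, $0\le k<Q$ | $Q$ | $w_k$ | $U_k+2Z-\frac12$ |
| gate | $Q'$ | $Z$ | $\theta_0$ |
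| fuse | $QQ'$ | $Z'$ | $Z'+3Z+\frac12$ |

The gate never slips. The machine halts exactly when the fuse and clock $Q-1$ are present together. If either of them is present, all due family tokens slip. If neither is present, the gate is absent, and at most one clock is present, then $\Lambda_s<5Z$ and no family token slips.

The machine begins by distributing its clocks. At step $(e+1)Q+e$, for $e=0,\ldots,Q-1$, the clocks $k\ge e$ are due and $\Lambda_s\in[U_e,U_e+M]$. Clock $e$ stays. The later clocks slip, because $U_e\ge U_k+2Z$ for $k>e$. From then on, clock $e$ is due at the steps congruent to $e$ modulo $Q$. It never slips again, since $\Lambda_s\le U_e+Z+M$ at those steps unless the machine halts. During this initial stage, which ends before the gate is first due, every family token slips exactly $Q$ times.

Define the bin of a family token as its next due step modulo $\rho_F$. After the initial stage, all family tokens are in bin 0. The residue $-1$ is not a bin of the ring: within $2Q$ steps, a token with that residue is due together with clock $Q-1$ and slips on to bin 0. Until the fuse slips, no other slips occur between gate steps.

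The $k$th gate step is $kQ'$, which is congruent to $k$ modulo $Q$ and modulo every $\rho_F$. Let $\lambda$ be the number of tokens in the bins $k\bmod\rho_F$. There are three cases.

- If $k\not\equiv0,-1\pmod Q$, then $\Lambda_s=5Z+3MG(k\bmod Q)+\lambda$. Comparison with the thresholds shows that instruction $k\bmod Q$ is executed.
- If $k\equiv-1$, no family token is due.
- If $k\equiv0$, the fuse is due and $\Lambda_s=Z'+3Z+\lambda$. The fuse slips exactly when some bin 0 is occupied.

Once the fuse has slipped, it is due successively with clocks $1,2,\ldots,Q-2$. It slips each time, because their weights are at least $4Z$. It then meets clock $Q-1$, and the machine halts. If the fuse never slips, this meeting never occurs. Thus $\bar\rho=QQ'$ works. ∎

## 5. Global Structure: Simulation by Best Response

From now on, $r=(5,1)$. Projects 1 and 2 are *large*, with $a_1=a_2=1$ and $b_1=b_2=\beta\le1$. The other projects are *small*, with total return $\alpha:=\sum_{i\ge3}a_i$ close to zero. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ refer to absolute constants, and $|\cdot|$ is the maximum norm.

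### 5.1. The two large projects

First omit the baselines and the small projects. If player 2 holds $y$ in project 2, player 1 replies there with $\varphi(y)$. If player 1 holds $x$, player 2 replies with $\psi(x)$, truncated to $[0,1]$. Here
$$\varphi(y)=\frac{6\sqrt y}{\sqrt y+\sqrt{1-y}}-y,\qquad\psi(x)=\frac{6\sqrt x}{\sqrt x+\sqrt{5-x}}-x .$$
With $g=\sqrt{y(1-y)}$ and $h=\sqrt{x(5-x)}$, their derivatives are
$$\varphi'(y)=\frac3{g(1+2g)}-1\ge2,\qquad\psi'(x)=\frac{15}{h(5+2h)}-1 .$$
On $(0,\frac12]$, the derivative $\psi'$ decreases to $\frac14$. Hence $\varphi:[0,1]\to[0,5]$ and $\psi:[0,\frac12]\to[0,1]$ are increasing bijections, with $\varphi(y)\ge2y$ and $\psi(x)\ge2x$ on these intervals.

A *ladder* is a backward orbit along these branches: $y_{j+1}=\varphi^{-1}(\psi^{-1}(y_j))$ with $y_0\in(0,1)$. Since $y_j\to0$ and $\log y_{j+1}=4\log y_j+O(1)$, we have $\log(1/y_j)\asymp4^j$. We use two ladders:

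- $(y_j)$ has $\varphi(y_0)=9/2$, and we put $x_j:=\varphi(y_j)$. Since $\psi(9/2)=0$, it leads to the point where project 2 is just abandoned.
- $(\bar y_j)$ has $\bar y_0=1/2$. It leads to the equilibrium.

Now restore the baselines and the small projects. The small projects affect the large ones only through the *disturbance* $d=(d^1,d^2,d^3)$ of each round. Its entries are the totals held in small projects by player 2 before the round, by player 1 after her reply, and by player 2 after her reply.

Disturbances are automatically small. If $d^1\le\frac12$, some large project has $\frac14\le v_i\le2$, so $A\le14$ and $d^2\le\alpha A^2/4$. Some large project then has $2\le u_i\le6$, so $B\le5$ and $d^3\le\alpha B^2/4$. By induction, if $d^1\le\frac12$ initially, then
$$\text{all later entries of the disturbances are }O(\alpha). \tag{5.1}$$

If both replies use both large projects, then $v_1=1+2\beta-d^1-v_2$ and
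$$A=\frac{6+2\beta-d^1-d^2}{\sqrt{v_1}+\sqrt{v_2}},\qquad B=\frac{6+2\beta-d^2-d^3}{\sqrt{u_1}+\sqrt{u_2}} . \tag{5.2}$$
Without positive parts, (2.2) for a project with baseline density $\beta'$ reads
$$u=\sqrt v\,\Bigl(A-\sqrt v+\frac{\beta'}{\sqrt v}\Bigr),\qquad v'=\sqrt u\,\Bigl(B-\sqrt u+\frac{\beta'}{\sqrt u}\Bigr). \tag{5.3}$$

A *formal round* treats $d$ as a free parameter. It applies (5.2) and (5.3) to the large projects and to a *probe*, which is one further project with density $v$ and baseline density $\beta'\le\beta$. We allow zero baselines, and always assume that the starting densities are at least the baseline densities. When $d$ is the true disturbance and the resulting allocations are positive, the formal round agrees with the true one, by uniqueness of the multipliers.

**Lemma 5.1** (Climbing a ladder). *Run $l$ formal rounds from $v_2=y_le^\sigma$ and $v=y_le^\tau$, with disturbances $d=(d_0,\ldots,d_{l-1})$. Put $\omega:=\max(|\sigma|,|\tau|)$ and $\eta:=\sqrt\beta+|d|$. If $3^{-l}\omega+\eta$ is sufficiently small, then all resulting allocations are positive. Moreover, after $t$ rounds, both $\log v_2$ and $\log v$ equal $\log y_{l-t}+O(3^{-t}\omega+\eta)$. The same holds for $(\bar y_j)$.*

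Fix a large integer $S$ and put $\delta:=y_S$. Since $\log(1/\delta)\asymp4^S$, every fixed positive power of $\delta$ is eventually smaller than $C^{-S}$.

An *epoch* consists of the rounds $t=0,\ldots,S$, started from $v_2=\delta e^\sigma$ and $v=\delta e^\tau$. In its last round, let $\widetilde B:=(u_1+1-d_S^3)/\sqrt{u_1}$, which is the multiplier that player 2 has if she abandons project 2. Define the *margins*
$$E(\sigma,d):=\widetilde B\sqrt{u_2}-u_2,\qquad D(\sigma,\tau,d):=\widetilde B\sqrt u-u .$$
Both vanish when $\sigma$, $\tau$, $d$, and the baselines are all zero.

If $E\le0$, project 2 is abandoned, $B=\widetilde B$, and the probe ends with density $\beta'+D_+$. If $E$ is small and positive, (5.2) gives $B<\widetilde B$ and
$$x_2^2=\frac{\sqrt{u_1}}{\sqrt{u_1}+\sqrt{u_2}}\,E . \tag{5.4}$$

Write $\pi_t:=(y_{S-t},x_{S-t},y_{S-t-1})$, with $y_{-1}:=0$. In the next lemma, $\widetilde B$ is used as the last multiplier.

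**Lemma 5.2** (One epoch). *Let $S$ be large, $|\sigma|,|\tau|\le S$, $\beta\le3\delta$, and $|d|\le\sqrt\delta$.*

(a) *The multipliers lie in $[1/C,C]$. In round $t$, the probe satisfies*
$$(v-\beta',\,u-\beta',\,v'-\beta')=\pi_t+O(S3^{-t}).$$

(b) *We have $\partial_\sigma E\asymp4^{-S}$, $-\partial_\tau D\asymp4^{-S}$, and $\partial_\sigma D=O(4^{-S})$.*

(c) *The multipliers and margins change by $O(|d|)$ when $d$ is replaced by zero. They change by $O(\sqrt\delta)$ when the baselines are replaced by zero.*

(d) *There are vectors $g_t=O(4^{t-S})$, depending only on $S$, with the following property. If $|\sigma|,|\tau|\le\delta^{1/3}$, then both $E(\sigma,d)-E(\sigma,0)$ and $D(\sigma,\tau,d)-D(\sigma,\tau,0)$ equal $\sum_tg_t\cdot d_t+O(\delta^{1/4}|d|)$. Moreover,*
$$K:=\sum_tg_t\cdot\pi_t\in[9/4,\,C].$$

The opposite signs in (b) drive the construction. A small project that starts an epoch ahead of schedule is abandoned at its end, whereas project 2 escapes if it starts ahead of schedule. The third lemma handles the end of such an escape.

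**Lemma 5.3** (A trapping region). *There is $\eta>0$ with the following property. Suppose that $\alpha\le\eta$ and that $\beta_i\le\eta$ for all $i$. Then $x^\ast$ is fully active, $x_2^{2,\ast}>0.4$, and best response converges from every start with $x_1^2,x_2^2\ge\frac12-\eta$.*

All three lemmas are proved in Appendix A.

### 5.2. The simulation

The next proposition, together with Proposition 4.2, proves part (ii) of Theorem 2.1.

**Proposition 5.4** (Best response runs a token machine). *Given a token machine of size $W\ge2$ with periods at most $\bar\rho$, one can compute in time $W^{O(1)}$ an integer $S$ and a rational game with one small project per token. Its equilibrium is fully active, with $x_2^{2,\ast}>0.4$. Start from $x^2=(1,0,\ldots,0)$, and group the rounds into epochs of length $S+1$.*

(i) *Suppose that the machine does not halt at or before step $s$. At the end of epoch $s$, the abandoned projects are exactly project 2 and the tokens that are present at step $s$ and do not slip. Nothing is abandoned in the other rounds of that epoch.*

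(ii) *If the machine halts, best response converges.*

*Proof.* **Step 1: Choice of parameters.** Choose integers $l$ and $S$, above a large absolute constant, such that
$$2^S\ge W,\qquad S=O(\log W),\qquad|S\log4+\log\bar y_l|\le2. \tag{5.5}$$
This is possible because $\log(1/\bar y_l)\asymp4^l$, and it gives $S\asymp4^l$. Take a rational $\varepsilon\in[3\delta,4\delta]$ and give token $i$ the return $a_i:=\varepsilon w_i$. By (5.1), all true disturbances are $O(\varepsilon W)$, and hence at most $\sqrt\delta$.

The alarm level is encoded in the large baseline. Choose a rational $\beta=\delta e^\sigma$, with $|\sigma|\le1$, so that
$$|E(\sigma,0)+K\varepsilon\theta_0|\le\varepsilon/100 . \tag{5.6}$$
By Lemma 5.2(b,c), the expression inside the absolute value has opposite signs at $\sigma=\pm1$. Thus a solution exists, and every solution satisfies $|\sigma|\le C4^S\sqrt\delta$. The multipliers of this undisturbed epoch, repeated periodically, are the *reference multipliers*.

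Next consider a project whose density is below a small constant, with multipliers in $[1/C,C]$. By (5.3),
$$\log v'=\tfrac14\log v+O(1). \tag{5.7}$$
This update is $\frac13$-Lipschitz in $\log v$ and $C$-Lipschitz in the multipliers.

For token $i$, put $n_i:=(\rho_i-1)(S+1)$ and $\log\beta_i:=4^{n_i}(\log\delta+\zeta)$, with $\zeta$ bounded. Starting from $v=\beta_i$, its density remains $O(\delta)$ for $n_i$ rounds. Under the reference multipliers, it ends at $\delta e^{\tau_i}$, where $\tau_i-\zeta$ is bounded independently of $\zeta$. On a suitable fixed interval of $\zeta$, therefore, $\tau_i$ passes from below $-1$ to above $1$. By Lemma 5.2(b,c), we can choose a rational $\beta_i$ such that, for the probe with baseline density $\beta_i$,
$$|D(\sigma,\tau_i,0)+K\varepsilon\theta_i|\le\varepsilon/100 . \tag{5.8}$$
The same estimates give $|\tau_i|\le C16^S\sqrt\delta\le\delta^{1/3}/2$. Set $b_i:=a_i\beta_i$. Lemma 5.3 now gives the assertions about $x^\ast$.

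These choices take polynomial time. We have $\log(1/\beta_i)=O(4^{\bar\rho(S+1)})=W^{O(1)}$. The ladders and $K$ are obtained from $O(S)$ explicit algebraic steps. The functions in (5.6) and (5.8) compose $O(S)$ rounds, each $C$-Lipschitz in the logarithms of the densities and baselines. Hence $W^{O(1)}$ bits of precision and $W^{O(1)}$ bisection steps suffice.

**Step 2: One epoch performs one step.** We maintain the following invariant at the beginning of epoch $s$.

- Project 2 is abandoned, and all earlier multipliers were within $O(\varepsilon W)$ of the reference multipliers.
- A token that slipped at step $s-1$ has density $\delta e^\tau$ with $1\le\tau\le S$.
- Every other token $i$, next due at step $s'\ge s$, was abandoned at the end of epoch $s'-\rho_i$.

The invariant holds for $s=1$, with the start counted as the end of epoch 0.

By Lemmas 5.1 and 5.2, the large projects follow the formal epoch with the true disturbances, up to the last reply. Its multipliers are within $O(\varepsilon W)$ of the reference multipliers. By (5.7), the absent tokens have densities $O(\delta)$ throughout the epoch, and they are not abandoned. Also by (5.7), each due token starts at $\tau=\tau_i+O(\varepsilon W)$.

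Every present token is thus a probe covered by Lemma 5.2(a). Summing over the tokens gives
$$d_t=\varepsilon\Lambda_s\pi_t+O(\varepsilon WS3^{-t}).$$
For the entry $d_S^3$, we use here that the true last multiplier is at most $\widetilde B$. Since $g_t=O(4^{t-S})$, it follows that
$$\sum_tg_t\cdot d_t=K\varepsilon\Lambda_s+O(\varepsilon WS3^{-S}).$$
Replacing $\tau$ by $\tau_i$ changes the margin of a due token by $O(4^{-S}\varepsilon W)$. Because $W\le2^S$, these errors and the error in Lemma 5.2(d) are $o(\varepsilon)$ as $S\to\infty$. By (5.6) and (5.8), the margins of project 2 and of each due token satisfy
$$|E-K\varepsilon(\Lambda_s-\theta_0)|\le\varepsilon/8,\qquad|D_i-K\varepsilon(\Lambda_s-\theta_i)|\le\varepsilon/8 . \tag{5.9}$$
Recall that $K\ge9/4$ and $|\Lambda_s-\theta|\ge\frac12$. Each of these margins therefore has the sign of the corresponding difference $\Lambda_s-\theta$, and absolute value in $[\varepsilon,CW\varepsilon]$.

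Suppose that $\Lambda_s<\theta_0$. Then project 2 is abandoned, and so is each due token that does not slip. A token that slips ends with density in $[\varepsilon,CW\varepsilon]\subseteq[e\delta,e^S\delta]$. A token that slipped at step $s-1$ started with $\tau\ge1$, so Lemma 5.2(b,c) gives
$$D\le-4^{-S}/C+O(\delta^{1/3})<0,$$
and it is abandoned. This restores the invariant and proves (i). Errors do not accumulate, because abandonment resets a density exactly to its baseline.

**Step 3: Halting leads to convergence.** Suppose that $\Lambda_s>\theta_0$. Then $\varepsilon\le E\le CW\varepsilon$. The factor in (5.4) is $\frac14+o(1)$, so the epoch ends with
$$\bigl(\tfrac74-o(1)\bigr)\delta\le v_2\le CW\delta .$$
The next epoch therefore starts with $\frac12\le\sigma\le S$. From here on, we use only (5.1) about the small projects.

By Lemma 5.2(b,c), that epoch has $4^{-S}/C\le E\le CS4^{-S}$. By (5.4) and (5.5), it ends with
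$$\log v_2=-S\log4+O(\log S)=\log\bar y_l+O(l).$$
Thus project 2 has moved onto the second ladder. By Lemma 5.1, after $l$ more rounds, $v_2=\frac12+O(l3^{-l}+\sqrt\delta)$. Lemma 5.3 now gives convergence. ∎

## 6. Examples

The first example shows on a small scale that local attraction does not imply global convergence. The other two prove part (iii) of Theorem 2.1.

**A two-cycle beside an attracting equilibrium.** Let $a=b=(1,1)$ and $r=(118,24)$. The reply to $x^2=(24,0)$ is $x^1=(95,23)$, since $25/120^2=1/24^2$. The reply to this is $x^2=(0,24)$, since $1/96=24/48^2$. By symmetry, the play has period two. The resource ratio is $59/12<5$, so the equilibrium is locally attracting by Proposition 3.1.

**A long transient.** Apply Propositions 4.2 and 5.4 to a Turing machine that runs a binary counter for more than $2^N$ moves and then accepts. The play converges. Before it does, project 2 is abandoned at the end of each of at least $2^N$ epochs.

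**A long period.** Now let an $N$-bit counter cycle forever. A token machine has finitely many states, so Proposition 5.4(i) shows that the support of $x^2$ is eventually periodic. Let $p$ be an eventual period, measured in rounds.

A token abandoned at the end of epoch $s$ is next due at a step congruent to $s$ modulo its period. Hence the supports determine the bins, and therefore the tape. Every pass of the program lasts the same number of rounds, so the tape repeats after $p$ passes. It takes at least $2^N$ different values infinitely often, which forces $p\ge2^N$.

## 7. Extensions and Open Problems

Several natural variants are not settled by Theorem 2.1.

**Convergence from every start.** Our decision problem fixes the starting allocation. We have not determined the complexity of deciding whether all trajectories converge. We also do not know the infimum of the resource ratios at which some two-player trajectory fails to converge. The first example shows that it is at most $59/12$.

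**Upper bounds.** We prove hardness, not completeness. Exact best responses are algebraic numbers whose degrees can grow with time, and we do not know whether convergence is decidable.

**Moderate parameters.** The timers require exponentially small baselines, and the number of projects grows with the tape. It would be interesting to know whether hardness persists when all parameters are within a polynomial factor of one another, or when $n$ is fixed.

## Appendix A. Auxiliary Proofs

### A.1. Proof of Lemma 5.1

Put $z:=(\log v_2,\log v)$. By (5.2) and (5.3), a formal round has the form
$$z'=\tfrac14z+H\Bigl(v_2^{1/4},\,v^{1/4},\,\frac\beta{\sqrt{v_2}},\,\frac{\beta'}{\sqrt v},\,d\Bigr), \tag{A.1}$$
where $H$ is smooth near the origin. The multipliers are smooth functions of the same arguments, with values $6$ and $6/\sqrt5$ at the origin.

Each of the first four arguments is a multiple of an exponential of one coordinate of $z$. Also, $\beta/\sqrt{v_2}\le\min(\sqrt\beta,\sqrt{v_2})$, and similarly for the probe. Hence there is a constant $v_\ast>0$ such that the following statements hold when $v_2,v,|d|\le v_\ast$.

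- The allocations are positive.
- The Jacobian $\partial z'/\partial z$ is triangular and equals $\frac14\mathrm{Id}+O(v_2^{1/4}+v^{1/4})$. Its norm is at most $\frac13$, and its diagonal entries are at least $\frac15$.
- The first and second derivatives of $z'$, $A$, and $B$ in $(z,d)$ are bounded.
- Removing the baselines changes $z'$, $A$, $B$, and their first derivatives by $O(\sqrt\beta)$.

Fix $J$ with $\sqrt{y_J}\le v_\ast$. For $j:=l-t\ge J$, we claim that both coordinates of $z_t$ are within $3^{-t}\omega+C\eta$ of $\log y_j$. This bound equals $3^j(3^{-l}\omega)+C\eta$. Under the hypothesis, it is at most $\frac12\log(1/y_j)$, because $\log(1/y_j)\asymp4^j$. Thus the bound at time $t$ implies
$$v_2,\,v\le\sqrt{y_j}\le v_\ast . \tag{A.2}$$
Removing the baselines and the disturbance from the next round costs $O(\eta)$, and the remaining map contracts by $\frac13$. This proves the claim by induction.

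The last $J$ rounds follow a fixed finite orbit with positive allocations. They depend smoothly on all variables near that orbit, which completes the proof. ∎

### A.2. Proof of Lemma 5.2

Apply the preceding proof with $l=S$. The last round is smooth near $(y_0,x_0)$. Part (a) follows from Lemma 5.1 and (5.3), since the densities are bounded above. Part (c) follows by applying the same contraction argument to the two trajectories being compared.

By (A.2), the errors in the Jacobians are $O(y_j^{1/8})$, which is summable in $j$. Consequently, $\partial z_S/\partial z_t=O(4^{t-S})$. Moreover, both diagonal entries of $\partial z_S/\partial z_0$ are $\asymp4^{-S}$, provided that the last $J$ diagonal factors are positive.

It suffices to check these factors on the ladder itself. For project 2, they have the sign of $\psi'(x_j)\varphi'(y_j)>0$. For the probe, they have the sign of
$$\frac{\partial u}{\partial v}\cdot\frac{\partial v'}{\partial u}=\frac{x_j-y_j}{2y_j}\cdot\frac{y_{j-1}-x_j}{2x_j}>0 .$$
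In the last round, $\partial u/\partial v>0$ and $\partial D/\partial u=-\frac12$. For $E$, define
$$\mathcal E(x,h):=\frac{6-x}{\sqrt{5-x}}\sqrt{\frac x{1+h}}-\frac x{1+h}.$$
With zero baselines and disturbances, $E=\mathcal E(x,0)$, where $x$ is player 1's last allocation to project 2. Direct differentiation gives
$$\partial_x\mathcal E(9/2,0)=1,\qquad\partial_h\mathcal E(9/2,0)=9/4 . \tag{A.3}$$
Together with $\varphi'(y_0)>0$, this proves (b).

For (d), let $g_t$ be the gradient of $E$ in $d_t$ when $\sigma$, $\tau$, $d$, and the baselines vanish. The Jacobian bound gives $g_t=O(4^{t-S})$. This is also the gradient of $D$, because for $\sigma=\tau=0$ and zero baselines the probe coincides with project 2 for every $d$. By the chain rule and the bounds listed after (A.1), the gradients in the range considered in (d) differ from $g_t$ by at most $C^S\delta^{1/3}$. Integrating from $0$ to $d$ gives the stated expansion. The bound $K\le C$ is immediate.

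For the lower bound on $K$, take zero baselines. Add one small project with return $h$ and the same density $\delta$ as project 2, and put $d_S^3=0$. Then $d_t=h\pi_t+O(h^2)$, so $K$ is the derivative of $E$ in $h$ at zero.

The added project and project 2 together act as one project with return $1+h$ and initial holding $(1+h)\delta$. The replies in this merged project are given by $\varphi$ and $\psi$, with $\sqrt y$ and $\sqrt x$ multiplied by $\sqrt{1+h}$. Along the ladder, each reply increases both in $h$ and in its argument. Hence player 1's last allocation $x(h)$ satisfies $x'(0)\ge0$. Since $E=\mathcal E(x(h),h)$, formula (A.3) gives $K\ge9/4$. ∎

### A.3. Proof of Lemma 5.3

By (5.1), all disturbances are $O(\eta)$. Since $\psi'(5/2)\varphi'(1/2)=-4/5$, we have $v_2=\frac12+O(\eta)$ in every round. Thus $A=A_0+O(\eta)$ and $B=B_0+O(\eta)$, where $A_0^2=18$ and $B_0^2=18/5$. After one round, every small project has density in $(0,1]$.

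Consider the limiting update
$$\chi(v):=B_0\sqrt u-u,\qquad u:=A_0\sqrt v-v .$$
On $(0,1]$ we have $0<u\le\sqrt{18}-1<B_0^2$, so $0<\chi(v)\le0.9$. At a positive fixed point, $A_0\sqrt v=B_0\sqrt u$, which forces $u=5v$ and $v=\frac12$. There, $\chi'=-4/5$.

The map $\chi$ has no two-cycle. Suppose that $v\ne\tilde v$ formed one, with intermediate values $u,\tilde u$. Then
$$u+v=A_0\sqrt v,\quad\tilde u+\tilde v=A_0\sqrt{\tilde v},\quad u+\tilde v=B_0\sqrt u,\quad\tilde u+v=B_0\sqrt{\tilde u}.$$
Put $p:=A_0/(\sqrt v+\sqrt{\tilde v})$ and $q:=B_0/(\sqrt u+\sqrt{\tilde u})$. Adding the equations in pairs gives $A_0^2/p=B_0^2/q$, so $p=5q$. Subtracting them gives
$$u-\tilde u=(p-1)(v-\tilde v),\qquad\tilde v-v=(q-1)(u-\tilde u).$$
Hence $5q^2-6q+2=0$, which has no real root.

Coppel's theorem [4] states that if a continuous self-map of a compact interval has no two-cycle, then every orbit converges to a fixed point. There is $v_\ast>0$ such that both $\chi$ and the true updates at least double every density $v\le v_\ast$. Therefore all positive orbits of $\chi$ converge to $\frac12$. The convergence is uniform on $[v_\ast,1]$, because the fixed point is attracting.

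Fix a short interval $U$ centered at $\frac12$ on which $|\chi'|\le0.82$. The true density of each small project first reaches $[v_\ast,1]$ by doubling. For small $\eta$, it then enters $U$ within a bounded number of rounds and stays there. From some time on, both players therefore use all projects, and
$$A=\frac{6+\sum_ib_i}{\sum_ia_i\sqrt{v_i}},\qquad B=\frac{6+\sum_ib_i}{\sum_ia_i\sqrt{u_i}} .$$

Compare two consecutive states after that time. Let $\Delta$ be the absolute difference in $v_2$, and let $\Delta'$ be the largest absolute difference in a small project's density. The multipliers differ by $O(\Delta+\eta\Delta')$, and the disturbances by $O(\eta\Delta+\eta\Delta')$. For small $\eta$, one round gives
$$\Delta_{\rm new}\le0.85\,\Delta+C\eta\,\Delta',\qquad\Delta'_{\rm new}\le0.85\,\Delta'+C\Delta .$$
Thus $20C\Delta+\Delta'$ contracts by the factor $0.9$, and the states form a Cauchy sequence. Their limit is a fixed point of $T$, so it is the equilibrium. It is fully active, and $x_2^{2,\ast}=\frac12+O(\eta)$. ∎
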